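# Sharp estimation rates in scalar-on-function regression with spiky predictor curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictor curves with narrow, high peaks can violate the moment-ratio conditions under which optimal rates in functional regression are usually proved. We assume only that each curve, given the earlier ones, has a known lower bound on its covariance and a known bound on the $\nu$th moment of its norm, $\nu>2$. For Gaussian errors of known variance $\sigma^2$ and any compact, convex, symmetric class of coefficient functions, we bound the minimax $L^2$ risk from both sides by a white noise risk plus a term involving a new spike modulus. The bounds agree up to constants whenever this modulus satisfies a doubling condition.

For a ball of the Besov space $B^\alpha_{22}$, a covariance bound of order $4^{-aj}$ at wavelet level $j$, and $\sigma^2\le n$, the risk has the exact order
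$$(\sigma^2/n)^{2\alpha/(2\alpha+2a+1)}+n^{-(1-2/\nu)\alpha/a}.$$
For fixed $\sigma$, the classical rate therefore holds if and only if $\nu\ge 2+4a/(2\alpha+1)$. An explicit estimator attains the displayed order without knowing $\alpha$. For i.i.d. curves and fixed $\sigma$, the estimator of Luo and Qi attains the same exponent in probability once it is retuned and, if $\alpha\le1/2$, truncated.

**Key Words:** Besov space, heavy tails, minimax rate, regularization, spiky functional data.

## 1 Introduction

In spectra and electrophysiological recordings, much of the fine-scale variation may come from peaks that occur in only a few sample curves. We study how this affects estimation of $\beta$ in the model
$$y_i=\mu+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$
The curves are treated as fully observed, and $\beta$ may be nonsmooth or discontinuous.

For such data, Luo and Qi (2021) introduced a quadratic wavelet roughness penalty. For $\beta\in B^\alpha_{22}$, their Theorem 3.1 gives
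$$\|\hat\beta-\beta\|_{L^2}=O_p\big(\max\{n^{-1/2}(\log n)^{d_1},\,n^{-d_2}\}\big)$$
under two regularity conditions. The statement does not specify the exponents, and it has no accompanying lower bound.

Optimal rates are available when higher moments of the scores $\langle X,f\rangle$ are controlled by their variances; see Hall and Horowitz (2007), Cardot and Johannes (2010), Yuan and Cai (2010), Comte and Johannes (2012) and Gupta et al. (2024). Under further regularity, Meister (2011) proved asymptotic equivalence with a white noise model. A rare peak, however, makes the ratio of these moments arbitrarily large.

Blanchard and Mücke (2018) and Mourtada and Rosasco (2022) work instead with bounded predictors. For ellipsoids and a given design law, Pathak et al. (2024) express the minimax risk through an expectation over the random Gram matrix. Their comparison with a population quantity uses boundedness and deteriorates as the noise decreases. The separate effect of discrete observation has recently been studied by Yan and Yao (2026) and Sphabmixay (2026).

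Our results differ from this work in three ways.

First, we need only a one-sided covariance bound and one moment of $\|X_i\|$, both conditional on the earlier curves. Theorem 3.2 gives upper and lower risk bounds for every covariance bound, noise level and compact convex symmetric class. It assumes Gaussian errors, and its bounds match under a doubling condition.

Second, we show that the white noise rate can fail. For polynomial covariance bounds and Besov balls off one critical line, Theorem 3.3 gives the exact rate, with no logarithmic gap. On $B^\alpha_{22}$ with fixed $\sigma$, the best exponent for the root mean squared error is
$$\min\Big\{\frac{\alpha}{2\alpha+2a+1},\ \Big(\frac12-\frac1\nu\Big)\frac{\alpha}{a}\Big\}.$$
Theorem 3.4 recovers this exponent with the penalty of Luo and Qi.

Third, our estimator uses a penalty built from the observed curves. It rests on a lower bound for Gram operators that involves neither a dimension nor a logarithm (Proposition 3.1).

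The two conditions of Luo and Qi appear in a supplement that was not available to us. We therefore claim no implication between their conditions and ours.

Section 2 introduces the spike modulus. Section 3 gives the estimator and the theorems, and Section 4 discusses their scope. Proofs are in the supplementary material at the end.

## 2 A modulus for spiky curves

Write $\|\cdot\|$ for the $L^2[0,1]$ norm, $(x\otimes x)f=\langle x,f\rangle x$, and $\preceq$ for the order of self-adjoint operators. Fix $\nu\in(2,\infty]$ and a nonzero positive semidefinite operator $\Gamma$. For every $i$ we assume:

**Condition A.** $\operatorname{Cov}(X_i\mid X_1,\dots,X_{i-1})\succeq\Gamma$.

**Condition B.** $E(\|X_i\|^\nu\mid X_1,\dots,X_{i-1})\le1$. For $\nu=\infty$ this means $\|X_i\|\le 1$.

The constant in Condition B is a choice of units. The conditions force $\operatorname{tr}\Gamma\le1$. We assume $\operatorname{tr}\Gamma\le1/8$, which can be arranged by dividing $\Gamma$ by 8. Unless stated otherwise, the errors are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the curves. Put
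$$\delta_n=n^{1/\nu-1/2}.$$

To see what these conditions allow, take a bounded centered curve with covariance $\Gamma$, and let $u$ be a unit eigenfunction with eigenvalue $\gamma$. Replace the score of $u$ by an independent symmetric variable that equals $\pm\sqrt{2n\gamma}$ with total probability $1/(2n)$ and is zero otherwise. The covariance is unchanged, and the $\nu$th moment stays bounded as long as $\sqrt\gamma\lesssim\delta_n$. Yet with probability at least $1/2$, a sample of size $n$ carries no information about $\langle\beta,u\rangle$. When $u$ is a fine wavelet, the missing information sits in a rare narrow peak.

Let $K\subset L^2[0,1]$ be nonempty, compact, convex and symmetric about zero. The example suggests the *spike modulus*
$$S(\delta)=\sup\{\|f\|^2:\ f\in K,\ \|\Gamma^{1/2}f\|\le\delta\|f\|\}.$$
It is a version of the optimal recovery modulus of Donoho (1994) with a relative tolerance in place of an absolute one. By definition,
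$$\|f\|^2\le S(\delta)+\delta^{-2}\|\Gamma^{1/2}f\|^2\qquad(f\in K). \tag{2.1}$$

Our second benchmark is the white noise risk
$$W(v)=\inf_\psi\sup_{\beta\in K}E\|\psi(\Gamma^{1/2}\beta+\sqrt v\,\xi)-\beta\|^2,$$
where $\xi$ has i.i.d. $N(0,1)$ coordinates in an orthonormal basis. It is nondecreasing. Since $K/\sqrt c\subset K$, rescaling gives
$$W(cv)\le cW(v)\qquad(c\ge1). \tag{2.2}$$

The modulus also controls the cost of protecting a white noise estimator against an unknown bias.

**Proposition 2.1.** *For all $v,\delta>0$ there is a measurable $K$-valued map $\psi_{v,\delta}$ such that, for all $\beta\in K$ and $e\in L^2[0,1]$,*
$$E\|\psi_{v,\delta}(\Gamma^{1/2}\beta+e+\sqrt v\,\xi)-\beta\|^2\le4\{W(v)+S(\delta)+\delta^{-2}\|e\|^2\}.$$

For explicit rates, fix an orthonormal wavelet basis of $L^2[0,1]$ with $N_j\asymp2^j$ functions at level $j\ge0$. The scaling functions are included in level 0. Let $b_j$ be the coefficient vector at level $j$. For $1\le p,q\le\infty$, the Besov ball $B^\alpha_{pq}(R)$ is defined by
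$$\big\|\big(2^{j(\alpha+1/2-1/p)}\|b_j\|_p\big)_{j\ge0}\big\|_{\ell_q}\le R.$$
Put $d=(1/p-1/2)_+$ and $s=\alpha-d$. We assume $s>0$, so the ball is compact. The *polynomial covariance bound* is
$$\Gamma=\gamma_jI\ \text{ on level }j,\qquad \gamma_j=c_04^{-aj},\quad a>1/2. \tag{2.3}$$
Only this lower bound is diagonal. The true covariance need not be.

## 3 Scalar-on-function regression

### 3.1 Penalized least squares with a penalty built from the curves

Differencing removes the intercept. From $2m$ consecutive observations form
$$x_i=(X_{2i}-X_{2i-1})/2,\qquad \tilde y_i=(y_{2i}-y_{2i-1})/2,\qquad 1\le i\le m.$$
Given the earlier pairs, $E(x_i\otimes x_i)\succeq\Gamma_0:=\Gamma/4$ and $E\|x_i\|^\nu\le1$. The new errors have variance $\sigma^2/2$.

Let $G_i=\sum_{k\le i}x_k\otimes x_k$ and $T=m^{1/\nu}$. We add penalty only in directions where $G_i$ falls behind its target:
$$\Delta_0=T^2I,\qquad \Delta_i=\Delta_{i-1}+\big(T^2I+\tfrac i3\Gamma_0-G_i-\Delta_{i-1}\big)_+ . \tag{3.1}$$
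Here $(\cdot)_+$ is the positive part of a self-adjoint operator.

**Proposition 3.1.** *Let $x_1,\dots,x_m$ be adapted to a filtration $(\mathcal F_i)$. Suppose that $E(x_i\otimes x_i\mid\mathcal F_{i-1})\succeq\Gamma_0\succeq0$ and $E(\|x_i\|^\nu\mid\mathcal F_{i-1})\le1$. Then*

*(a) $G_m+\Delta_m\succeq m\Gamma_0/3$ for every realization;*

*(b) $E(\Delta_m\mid\mathcal F_0)\preceq3T^2I$.*

The proof uses the resolvent barrier of Batson et al. (2012), which Srivastava and Vershynin (2013) applied to random vectors. Cohen et al. (2016) track such a resolvent in each fixed direction. We add a reflection at the barrier and bound the total reflection in the operator order.

Given a pilot estimate $\tilde\beta$ computed from earlier observations, let
$$\hat b=\arg\min_f\Big[\sum_{i=1}^m(\tilde y_i-\langle x_i,f\rangle)^2+\langle\Delta_m(f-\tilde\beta),f-\tilde\beta\rangle\Big]. \tag{3.2}$$
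Section S.3 shows that
$$\Gamma^{1/2}\hat b=\Gamma^{1/2}\beta+e+\eta,\qquad E\|e\|^2\le36\,\delta_m^2\,E\|\tilde\beta-\beta\|^2. \tag{3.3}$$
Given the curves and the pilot, $e$ is fixed and $\eta$ is centered Gaussian. Its covariance $\Sigma$ is known and satisfies $\Sigma\preceq(6\sigma^2/m)I$.

### 3.2 Computations

The bias in (3.3) is proportional to the error of the pilot. We therefore refit on fresh batches, as in multilevel Monte Carlo approximation (Krieg, 2019). Let $L=\lfloor\sqrt n/2\rfloor$ and $m_l=\lfloor n/(4l^2)\rfloor$, so that $2\sum_lm_l\le n$.

**Algorithm 1.** Start with $\hat\beta_{L+1}=0$. For $l=L,L-1,\dots,1$:

1. Take the next $2m$ observations, where $m=m_l$, and put $v=6\sigma^2/m$.
2. Compute (3.1) and (3.2) with pilot $\hat\beta_{l+1}$.
3. Obtain $z$ by adding to $\Gamma^{1/2}\hat b$ fresh Gaussian noise with covariance $vI-\Sigma$.
4. Set $\hat\beta_l=\psi_{v,17\delta_m}(z)$.

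Return $\hat\beta_1$. Averaging over the added noise gives a nonrandomized estimator with no larger risk.

Under (2.3), step 4 has an explicit replacement that does not use $K$. It applies the sorted $\ell_1$ penalty of Bogdan et al. (2015) at each level. For $b\in\mathbb R^N$, with ordered absolute entries $|b|_{(1)}\ge\dots\ge|b|_{(N)}$, define
$$\|b\|_*=\sum_{i=1}^N\lambda_i|b|_{(i)},\qquad \lambda_i^2=(4a+6)\log(\mathrm eN/i).$$

4′. At levels with $\gamma_j<144\delta_m^2$, set the coefficients of $\hat\beta_l$ to zero. At the other levels, set them to
$$\arg\min_{b\in\mathbb R^{N_j}}\Big\{\tfrac12\|\gamma_j^{-1/2}z_j-b\|_2^2+\sqrt{v/\gamma_j}\,\|b\|_*\Big\}.$$

### 3.3 Risk bounds

Let
$$M_n=\inf_{\hat\beta}\sup E\|\hat\beta-\beta\|^2.$$
The supremum is over $\mu\in\mathbb R$, $\beta\in K$ and all laws of the curves satisfying Conditions A and B. The estimator may use $K,\Gamma,\nu,\sigma$, but not the law of the curves.

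**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all $n$ and all $K,\Gamma,\nu,\sigma$ as in Section 2,*
$$c\Big\{W\Big(\frac{\sigma^2}n\Big)+S\Big(\frac{\delta_n}4\Big)\Big\}\le M_n\le C\Big\{W\Big(\frac{\sigma^2}n\Big)+\sum_{l\ge1}2^{-l}S(50\,l\,\delta_n)\Big\}.$$
*Algorithm 1 attains the upper bound. The lower bound already holds for i.i.d. centered curves. In particular, if $S(2\delta)\le C_0S(\delta)$ for all $\delta>0$, then*
$$M_n\asymp W(\sigma^2/n)+S(\delta_n),$$
*with constants depending only on $C_0$.*

For Besov balls, define
$$w(v)=\begin{cases}v^{2\alpha/(2\alpha+2a+1)},& s>2ad,\\[2pt] \{v\log(\mathrm e+1/v)\}^{s/(s+a)},& s<2ad.\end{cases}$$
The first case includes every $p\ge2$.

**Theorem 3.3.** *Assume (2.3), and let $K=B^\alpha_{pq}(R)$ with $s>0$ and $s\ne2ad$. The following hold for all $n$ and $0<\sigma^2\le n$, with constants independent of $n$ and $\sigma$.*

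*(a) The minimax risk satisfies*
$$M_n\asymp w(\sigma^2/n)+n^{-(1-2/\nu)s/a}.$$

*(b) Algorithm 1 with step 4′ attains this order without using $\alpha,p,q$ or $R$.*

*(c) If $p\ge2$, an estimator that uses $\alpha$ attains this order under weaker assumptions on the errors. They need only be independent of each other and of the curves, with mean zero and variance at most $\sigma^2$.*

Take $p=q=2$ and fix $\sigma$. The classical squared rate $n^{-2\alpha/(2\alpha+2a+1)}$ is attainable exactly when
$$\nu\ge\nu_*:=2+\frac{4a}{2\alpha+1}.$$
For $a=1$, the decay order of Brownian motion, a fourth moment of $\|X\|$ suffices exactly when $\alpha\ge1/2$. It therefore fails for every space $B^\alpha_{22}$ that contains step functions.

Spikes also matter for bounded curves when the noise is small. For $\nu=\infty$, the term $n^{-\alpha/a}$ dominates once $\sigma^2\le n^{-(2\alpha+1)/(2a)}$.

Finally, let $\hat\beta_{\rm LQ}$ be the estimator of Luo and Qi, written in our basis. It minimizes, over an intercept and the coefficients at levels $j\le J_1$, the residual sum of squares plus
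$$\lambda\sum_{j=J_0}^{J_1}4^{\alpha j}\|b_j\|_2^2+\kappa\sum_{j=0}^{J_1}\|b_j\|_2^2 .$$
We keep their choices of $J_0$ and $J_1$, and change $\lambda$ and $\kappa$. Let $P_J$ be the projection onto levels $j\le J$.

**Theorem 3.4.** *Let the curves be i.i.d. and satisfy Conditions A and B with (2.3). Let the errors be as in Theorem 3.3(c), with $\sigma$ fixed, and let $\beta\in B^\alpha_{22}$, $\alpha>0$. Suppose that $J_0$ is bounded and $2\alpha J_1/\log_2n$ tends to a finite limit greater than 1. For a sufficiently small constant $c_1>0$, let $J$ be the largest integer with*
$$2^J\le\min\big\{n^{1/(2\alpha+2a+1)},\ c_1(n/\log n)^{(1/2-1/\nu)/a}\big\},$$
*and take $\lambda=\kappa=n4^{-(\alpha+a)J}$. Then*
$$\|P_J\hat\beta_{\rm LQ}-\beta\|=O_p\Big(\max\big\{n^{-\alpha/(2\alpha+2a+1)},\ (\log n/n)^{(1/2-1/\nu)\alpha/a}\big\}\Big).$$
*If $\alpha>1/2$, the same holds without $P_J$.*

This has the order of $M_n^{1/2}$ when $\nu>\nu_*$, and is within a power of $\log n$ of it otherwise.

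## 4 Discussion

The risk has two sources. Response noise contributes the white noise risk. Directions whose variance can be carried by unobserved peaks contribute the spike modulus, which does not decrease with $\sigma$.

Several restrictions remain. Our estimators use $\Gamma$, $\nu$ and $\sigma$, whereas Comte and Johannes (2012) adapt to the covariance under their stronger assumptions. The map in Proposition 2.1 comes from a minimax theorem and is not explicit for general $K$. Without doubling, the bounds of Theorem 3.2 evaluate $S$ at different arguments and need not agree. We do not know whether the logarithm in Theorem 3.4 is necessary for that estimator.

## Supplementary material: proofs

### S.1 Proof of Proposition 2.1

Write $\operatorname{mmse}(Y\mid Z)=E\|Y-E(Y\mid Z)\|^2$, and let $\mathcal I$ denote mutual information. The following lemma is used in both bounds of Theorem 3.2.

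**Lemma S.1.** *Let $\theta=(\beta,e)$ take finitely many values in $K\times L^2$. Put $x=\Gamma^{1/2}\beta+e$ and $Z_t=tx+\mathsf B_t$, where $\mathsf B$ is a cylindrical Brownian motion independent of $(\theta,U)$. Then, for all $\tau,\delta>0$,*
$$\operatorname{mmse}(\beta\mid Z_{2\tau})\le\operatorname{mmse}(\beta\mid Z_\tau,U)+4S(\delta)+\frac1{\delta^2}\Big\{\frac4\tau\mathcal I(\theta;U\mid Z_\tau)+2E\|e\|^2\Big\}.$$

*Proof.* Outside the span of the values of $x$, the process $Z$ is independent noise. The problem is thus finite-dimensional. The identity of Guo et al. (2005) states that
$$\mathcal I(\theta;Z_t)=\tfrac12\int_0^t\operatorname{mmse}(x\mid Z_u)\,du.$$
Apply it also conditionally on $U$, and expand $\mathcal I(\theta;Z_t,U)$ by the chain rule in both orders. This gives
$$\mathcal I(\theta;U\mid Z_t)=\mathcal I(\theta;U)-\tfrac12\int_0^tE\|E(x\mid Z_u,U)-E(x\mid Z_u)\|^2\,du.$$
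The left side is nonnegative at $t=2\tau$. Hence the integrand is at most $2\mathcal I(\theta;U\mid Z_\tau)/\tau$ at some $t\in[\tau,2\tau]$.

For this $t$, let $D=E(\beta\mid Z_t,U)-E(\beta\mid Z_t)$. The corresponding difference for $e$ has mean square at most $E\|e\|^2$. Therefore
$$E\|\Gamma^{1/2}D\|^2\le\frac4\tau\mathcal I(\theta;U\mid Z_\tau)+2E\|e\|^2.$$
Since $D/2\in K$, (2.1) gives $\|D\|^2\le4S(\delta)+\delta^{-2}\|\Gamma^{1/2}D\|^2$. By orthogonality,
$$\operatorname{mmse}(\beta\mid Z_t)=\operatorname{mmse}(\beta\mid Z_t,U)+E\|D\|^2.$$
Both conditional errors are nonincreasing in $t$, which proves the lemma. ∎

Take a finitely supported prior on $(\beta,e)$. Put $\tau=1/(2v)$ and $U=e+\sqrt{2v}\,\xi'$, with independent white noise $\xi'$. Then $Z_{2\tau}/(2\tau)$ is the observation in Proposition 2.1.

The difference $Z_\tau/\tau-U$ equals $\Gamma^{1/2}\beta$ plus independent white noise of variance $4v$. So
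$$\operatorname{mmse}(\beta\mid Z_\tau,U)\le W(4v)\le4W(v).$$
Comparing the law of $U$ given $\theta$ with that of $\sqrt{2v}\,\xi'$ gives $\mathcal I(\theta;U\mid Z_\tau)\le E\|e\|^2/(4v)$. By Lemma S.1, the Bayes risk is at most
$$4\{W(v)+S(\delta)+\delta^{-2}E\|e\|^2\}. \tag{S.1}$$

We now use the minimax theorem of Fan (1953). A minimum over a compact convex set and a supremum over a convex set commute if the function is lower semicontinuous and convex in the first variable and concave in the second.

Let $Q_0$ be the law of $\sqrt v\,\xi$. The $K$-valued maps form a closed, bounded, convex subset of $L^2(Q_0;L^2)$, which is weakly compact. They include the posterior means. Every shift of $Q_0$ by an element of $L^2$ has a square-integrable density with respect to $Q_0$. Thus each risk is convex and norm continuous on this set, and hence weakly lower semicontinuous.

Apply the minimax theorem to the prior average of the risk minus $4\delta^{-2}\|e\|^2$, over finitely supported priors. Together with (S.1), this proves the proposition. ∎

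Projection onto $K$ never increases the loss. The same minimax argument with $e=0$ therefore shows that $W(v)$ is the supremum of the Bayes risks of finitely supported priors on $K$.

### S.2 Proof of Proposition 3.1

Put
$$B_i=\Delta_i+G_i-\tfrac i3\Gamma_0,\qquad C_i=B_{i-1}-\tfrac13\Gamma_0+x_i\otimes x_i,\qquad D_i=(T^2I-C_i)_+.$$
Then $\Delta_i=\Delta_{i-1}+D_i$ and $B_i=C_i+D_i\succeq T^2I$. This proves (a).

The assumptions give $\Gamma_0\preceq I\preceq T^2I$. Hence
$$F:=B_{i-1}-\tfrac13\Gamma_0\succeq\tfrac23T^2I.$$
The inequality $(I+Y)^{-1}\succeq I-Y$ for $Y\succeq0$ and the Sherman–Morrison formula give
$$B_{i-1}^{-1}\succeq F^{-1}-\tfrac13F^{-1}\Gamma_0F^{-1},\qquad C_i^{-1}=F^{-1}-\frac{F^{-1}(x_i\otimes x_i)F^{-1}}{1+\langle x_i,F^{-1}x_i\rangle}.$$
The denominator is at most $5/2<3$ when $\|x_i\|\le T$. Consequently,
$$C_i^{-1}-B_{i-1}^{-1}\preceq\tfrac13F^{-1}\big(\Gamma_0-(x_i\otimes x_i)1_{\{\|x_i\|\le T\}}\big)F^{-1}.$$
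Given $\mathcal F_{i-1}$, the operator in parentheses has expectation at most
$$E\big(\|x_i\|^21_{\{\|x_i\|>T\}}\mid\mathcal F_{i-1}\big)I\preceq(T^2/m)I.$$
For finite $\nu$ this uses $T^{2-\nu}=T^2/m$. For $\nu=\infty$ the left side is zero. Since $F$ is $\mathcal F_{i-1}$-measurable,
$$E(C_i^{-1}\mid\mathcal F_{i-1})\preceq B_{i-1}^{-1}+\frac{3}{4mT^2}I. \tag{S.2}$$

For every real $t>0$,
$$\frac1t-\frac1{\max(t,T^2)}\ge\frac{(T^2-t)_+}{T^4}.$$
Both $B_i$ and $D_i$ are functions of $C_i$, so $C_i^{-1}\succeq B_i^{-1}+T^{-4}D_i$. Insert this into (S.2), condition on $\mathcal F_0$, and sum over $i$:
$$T^{-4}E\Big(\sum_{i=1}^mD_i\Bigm|\mathcal F_0\Big)\preceq B_0^{-1}+\frac3{4T^2}I=\frac7{4T^2}I.$$
Adding $\Delta_0=T^2I$ proves (b). ∎

### S.3 Proof of Theorem 3.2

**One batch.** Let $\mathcal F_0$ be generated by the earlier batches and their added noise. Conditions A and B survive this extra conditioning, because the errors and the auxiliary randomness are independent of the curves.

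Put $A=G_m+\Delta_m$, so that $A\succeq m\Gamma/12$. Let $\tilde\varepsilon_i$ be the differenced errors. The normal equations of (3.2) give the decomposition (3.3) with
$$e=\Gamma^{1/2}A^{-1}\Delta_m(\tilde\beta-\beta),\qquad \eta=\Gamma^{1/2}A^{-1}\sum_ix_i\tilde\varepsilon_i.$$
We have $\|\Gamma^{1/2}A^{-1/2}\|_{\rm op}^2\le12/m$, $\Delta_m\preceq A$ and $G_m\preceq A$. Thus
$$\|e\|^2\le\frac{12}m\langle\Delta_m(\tilde\beta-\beta),\tilde\beta-\beta\rangle,\qquad \Sigma=\frac{\sigma^2}2\Gamma^{1/2}A^{-1}G_mA^{-1}\Gamma^{1/2}\preceq\frac{6\sigma^2}mI.$$
The pilot is $\mathcal F_0$-measurable and $T^2/m=\delta_m^2$. Proposition 3.1(b) now gives the inequality in (3.3).

After step 3,
$$z=\Gamma^{1/2}\beta+e+\sqrt v\,\xi,$$
where $\xi$ is standard white noise conditionally on the curves and the pilot.

**Upper bound.** Let $r_l=E\|\hat\beta_l-\beta\|^2$. Since $4\cdot36/17^2<1/2$, Proposition 2.1 yields
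$$r_l\le4W(6\sigma^2/m_l)+4S(17\delta_{m_l})+\tfrac12r_{l+1}.$$
For $l\le L$ we have $m_l\ge n/(8l^2)$, and so $\delta_{m_l}\le\sqrt8\,l\delta_n$. Iterating and using (2.2),
$$r_1\le\sum_{l=1}^L2^{1-l}\{192\,l^2W(\sigma^2/n)+4S(50l\delta_n)\}+2^{-L}\sup_{f\in K}\|f\|^2.$$
Because $50(L+1)\delta_n\ge1\ge\|\Gamma^{1/2}\|_{\rm op}$, the last supremum equals $S(50(L+1)\delta_n)$. This proves the upper bound.

**Lower bound by $S$.** Let $(g_k,u_k)$ be the eigenpairs of $\Gamma$ with $g_k>0$, and put $g=\operatorname{tr}\Gamma\le1/8$. Let $X^0=\pm\sqrt g\,u_k$, where $k$ is drawn with probability $g_k/g$ and the sign is symmetric. This curve is centered, has covariance $\Gamma$, and satisfies Condition B.

Take a nonzero $f\in K$ with $\|\Gamma^{1/2}f\|\le\delta_n\|f\|/4$. Put $u=f/\|f\|$ and $Q=I-u\otimes u$. Let $\zeta$ be symmetric and independent of $X^0$. It equals $\pm n^{1/\nu}/2$ with total probability $1/(2n)$, and is zero otherwise. Draw the curves independently from the law of
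$$X=\sqrt2\,QX^0+\zeta u.$$
Minkowski's inequality gives $(E\|X\|^\nu)^{1/\nu}\le\sqrt{2g}+1/2\le1$. Also,
$$\Gamma\preceq2Q\Gamma Q+2\|\Gamma^{1/2}u\|^2\,u\otimes u\preceq2Q\Gamma Q+\frac{\delta_n^2}8u\otimes u=\operatorname{Cov}(X).$$
So both conditions hold.

With probability at least $1/2$, all $n$ copies of $\zeta$ vanish. On that event the data have the same law under $\beta=f$ and $\beta=-f$, with $\mu=0$. The average of the two risks is therefore at least $\|f\|^2/2$. Hence
$$S(\delta_n/4)\le2M_n. \tag{S.3}$$

**Lower bound by $W$.** Now use i.i.d. copies of $X^0$, with $\mu=0$ and a finitely supported prior on $K$. Let $n_k$ count the curves in direction $u_k$. It is binomial with mean $\bar n_k=ng_k/g$.

Let $H$ be the diagonal operator with entries $H_k=g(n_k-2\bar n_k)_+$. Since $(t-2b)_+\le(t-b)^2/(4b)$ for $b>0$,
$$EH\preceq(g/4)I\preceq I/32.$$

Apply Lemma S.1 with $e=0$, $\tau=4n/\sigma^2$ and $\delta=\delta_n/4$. Let $U$ consist of the curves and $H^{1/2}\beta+\sigma\xi'$, with independent white noise $\xi'$.

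Given the curves, the regression observes $\langle\beta,u_k\rangle$ in Gaussian noise with precision $gn_k/\sigma^2$. The pair $(Z_\tau,U)$ observes it with precision
$$(4ng_k+H_k)/\sigma^2\ge gn_k/\sigma^2.$$
The regression data can thus be simulated from $(Z_\tau,U)$, and $\operatorname{mmse}(\beta\mid Z_\tau,U)\le M_n$.

Put $\bar\beta=E(\beta\mid Z_\tau)$. Bound the mutual information by the Kullback–Leibler divergence from the Gaussian law centered at $H^{1/2}\bar\beta$. Since the curves are independent of $(\beta,Z_\tau)$,
$$\mathcal I(\beta;U\mid Z_\tau)\le\frac{E\langle H(\beta-\bar\beta),\beta-\bar\beta\rangle}{2\sigma^2}\le\frac{W(1/\tau)}{64\sigma^2}.$$
Use $\delta^{-2}\le16n$ and take the supremum over priors. With (S.3) and (2.2), this gives
$$W\Big(\frac1{2\tau}\Big)\le M_n+4S(\delta_n/4)+\frac14W\Big(\frac1\tau\Big)\le9M_n+\frac12W\Big(\frac1{2\tau}\Big).$$
Therefore $W(\sigma^2/n)\le8W(1/(2\tau))\le144M_n$.

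Under doubling, $S(50l\delta_n)$ is at most a fixed polynomial in $l$ times $S(\delta_n/4)$. The last assertion follows. ∎

### S.4 Proof of Theorem 3.3

**Lower bound.** Take the first level $j$ with $\gamma_j\le\delta_n^2/16$. The ball contains a function at that level with norm of order $2^{-js}$. Use a single wavelet if $p\le2$, and equal coefficients if $p>2$. Thus $S(\delta_n/4)\gtrsim\delta_n^{2s/a}$.

Under (2.3), the white noise model is the sequence model with noise variance $v/\gamma_j$ at level $j$. For $s\ne2ad$ and $0<v\le1$, its minimax risk over $B^\alpha_{pq}(R)$ satisfies $W(v)\gtrsim w(v)$ (Johnstone and Paul, 2013). Theorem 3.2 gives the lower bound in (a).

**Risk at one level.** The next bound is of the type proved by Bellec et al. (2018). We derive it by the subgradient argument of Oymak and Hassibi (2016).

Let $\Pi$ be the proximal map of $\epsilon\|\cdot\|_*$ on $\mathbb R^N$. It is 1-Lipschitz. Fix $b$ and $0\le k\le N$, and let $b^{(k)}$ keep the $k$ entries of $b$ that are largest in absolute value.

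Define a vector $h$ as follows. On the retained positions, give it magnitudes $\lambda_1,\dots,\lambda_k$, with the order and signs of $b$. On the other positions, rank the noise magnitudes as $t_1\ge t_2\ge\cdots$, and give $h$ magnitudes $\min(t_i,\lambda_{k+i})$ with the signs of $\xi$.

Then $h$ is a subgradient of $\|\cdot\|_*$ at $b^{(k)}$. Hence $\Pi(b^{(k)}+\epsilon h)=b^{(k)}$, and
$$\|\Pi(b+\epsilon\xi)-b\|_2\le2\|b-b^{(k)}\|_2+\epsilon\|\xi-h\|_2.$$
Since $\sum_{i\le N-k}(\lambda_i-\lambda_{i+k})^2\le\sum_{i\le k}\lambda_i^2$,
$$E\|\xi-h\|_2^2\le2k+4\sum_{i\le k}\lambda_i^2+2\sum_{i\le N}E(|\xi|_{(i)}-\lambda_i)_+^2.$$
For $t\ge0$, a union bound and $(\mathrm eN/i)^i\ge N$ give
$$P(|\xi|_{(i)}>\lambda_i+t)\le\big\{(\mathrm eN/i)\,\mathrm e^{-(\lambda_i+t)^2/2}\big\}^i\le N^{-2a-2}\mathrm e^{-t^2/2}.$$
The last sum is therefore at most $2N^{-2a-1}$. We obtain
$$E\|\Pi(b+\epsilon\xi)-b\|_2^2\lesssim\|b-b^{(k)}\|_2^2+\epsilon^2k\log(\mathrm eN/k)+\epsilon^2N^{-2a-1}, \tag{S.4}$$
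where the middle term is zero for $k=0$.

**Summation over levels.** Apply (S.4) with $\epsilon^2=v/\gamma_j$. Its last terms sum to $O(v)$. For $\beta\in K$ we have $\|b_j\|_{p\wedge2}\lesssim2^{-js}$, and hence
$$\|b_j-b_j^{(k)}\|_2^2\lesssim4^{-js}(k+1)^{-2d}.$$
First suppose $v\le1$. Every choice of $k$ below is capped at $N_j$.

If $s>2ad$, choose $2^{j_0}\asymp v^{-1/(2\alpha+2a+1)}$ and $\vartheta>2a$ with $d\vartheta<s$. For $j\le j_0$ take $k=N_j$. These levels contribute $O(4^{-j_0\alpha})$. For $j=j_0+i$, $i\ge1$, take $k=\lfloor2^{j_0-\vartheta i}\rfloor$. The first two terms of (S.4) are then at most a constant times
$$4^{-j_0\alpha}\big\{4^{-i(s-d\vartheta)}+(1+i)2^{-i(\vartheta-2a)}\big\}.$$

If $s<2ad$, choose $4^{-j_0(s+a)}\asymp v\log(\mathrm e+1/v)$ and $s/d<\vartheta<2a$. For $j>j_0$ take $k=0$. These levels contribute $O(4^{-j_0s})$. For $j=j_0-i$, $i\ge0$, take $k=\lfloor2^{\vartheta i}\rfloor$. The first two terms are at most a constant times
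$$4^{-j_0s}\big\{4^{-i(d\vartheta-s)}+2^{-i(2a-\vartheta)}\big\}.$$

In both cases the total is $O(w(v))$. If $v>1$, taking $k=0$ at all levels gives $O(v)$.

**Iteration.** The levels discarded in step 4′ carry squared norm $O(\delta_m^{2s/a})$. On the retained levels, the bias $e$ shifts the inputs of the proximal maps by a vector of squared norm at most $\|e\|^2/(144\delta_m^2)$. By (3.3), its expectation is at most $r_{l+1}/4$. The Lipschitz property gives
$$r_l\le C\{w(v)+v+\delta_{m_l}^{2s/a}\}+\tfrac12r_{l+1}. \tag{S.5}$$
Here $v\le48l^2\sigma^2/n$ and $\sigma^2\le n$. So the term in braces is at most a constant times
$$l^2w(\sigma^2/n)+l^{2s/a}\delta_n^{2s/a}.$$
Iterate (S.5). The initial error contributes $O(2^{-L})=O(\delta_n^{2s/a})$. This proves (b) and completes (a).

For (c), replace steps 3 and 4 by projecting $\hat b$ onto the levels with
$$\gamma_j\ge144\delta_m^2\qquad\text{and}\qquad 2^j\le v^{-1/(2\alpha+2a+1)}.$$
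The bounds on $e$ and on the covariance of $\eta$ use only second moments of the errors. The variance on the retained levels is at most $\sum N_jv/\gamma_j\lesssim w(v)$. The discarded squared norm is $O(w(v)+\delta_m^{2\alpha/a})$. Hence (S.5) holds again. ∎

### S.5 Proof of Theorem 3.4

Work on the span $V$ of levels $j\le J_1$, whose dimension is polynomial in $n$. Let $G$ be the compression to $V$ of $\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. Put $m=\lfloor n/2\rfloor$ and $T=(n/\log n)^{1/\nu}$, and let $\tilde x_i=P_{J_1}x_i1_{\{\|x_i\|\le T\}}$. Then
$$G\succeq\sum_{i\le m}\tilde x_i\otimes\tilde x_i,\qquad mE(\tilde x_1\otimes\tilde x_1)\succeq m\Gamma/4-(T^2\log n)I.$$

We use the matrix Chernoff inequality (Tropp, 2012). For independent matrices $0\preceq Y_i\preceq\ell I$ on $V$ with $\sum_iEY_i=I$,
$$P\Big(\sum_iY_i\not\succeq I/2\Big)\le(\dim V)\,\mathrm e^{-1/(8\ell)}.$$
Let $\rho=CT^2\log n$ with $C$ large, and let $A=mE(\tilde x_1\otimes\tilde x_1)+\rho I$. Apply the inequality to
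$$Y_i=A^{-1/2}(\tilde x_i\otimes\tilde x_i+\rho I/m)A^{-1/2},\qquad \ell=T^2/\rho+1/m.$$
With probability tending to one,
$$G\succeq m\Gamma/8-C'n(\log n/n)^{1-2/\nu}I. \tag{S.6}$$

Since $J_0$ is bounded, the penalty operator $\Lambda$ is of order $\lambda4^{\alpha j}$ at level $j$. At every level,
$$n4^{-aj}+\lambda4^{\alpha j}\ge n4^{-aJ}\ge c_1^{-2a}\,n(\log n/n)^{1-2/\nu}.$$
For small $c_1$, this absorbs the negative term in (S.6). On the same event,
$$G+\Lambda\succeq c(n\Gamma+\Lambda)\succeq c'n4^{-aJ}I. \tag{S.7}$$

Put $\beta_V=P_{J_1}\beta$. The normal equations split $\hat\beta_{\rm LQ}-\beta_V$ into a bias $h$ and a centered noise term. The bias satisfies
$$\langle(G+\Lambda)h,h\rangle\le2\langle\Lambda\beta_V,\beta_V\rangle+2\sum_i\langle X_i,\beta-\beta_V\rangle^2=O_p(\lambda+n4^{-\alpha J_1}).$$
Since $\lambda\ge1$ and $n4^{-\alpha J_1}\to0$, (S.7) gives $\|h\|^2=O_p(4^{-\alpha J})$.

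Given the curves, the noise term has covariance at most $\sigma^2(G+\Lambda)^{-1}$. By (S.7), its variance on levels $j\le J$ is at most a constant times
$$n^{-1}\sum_{j\le J}2^{j(2a+1)}\lesssim n^{-1}2^{J(2a+1)}\le4^{-\alpha J}.$$
Together with $\|\beta-P_J\beta\|^2\lesssim4^{-\alpha J}$, this proves the first claim.

If $\alpha>1/2$, the variance on the remaining levels is at most a constant times
$$\lambda^{-1}\sum_{j>J}2^{j(1-2\alpha)}\lesssim n^{-1}2^{J(2a+1)}.$$
The projection can then be omitted. ∎
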